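# How Many Students Does an Attribute Hierarchy Need? Sample Size Limits for Latent Conjunctive Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An attribute hierarchy records which skills must be acquired before others. Lee and Gu (2023) modeled such hierarchies by latent conjunctive Bayesian networks (LCBNs) and gave identifiability and consistency theorems, without a rate. We study how far these guarantees can be sharpened. We work with the DINA model, a known $Q$-matrix, boundedly many items per attribute, and slipping and guessing probabilities in a compact subinterval of $(0,1/2)$.

The answer depends on one number $V$: the smallest second moment of the posterior probability that a student contradicts a false prerequisite. At every parameter value, every estimator needs order $1/V$ students to distinguish the true hierarchy from some competitor. If each attribute has two single-attribute items, then $V$ is the squared Hellinger distance to the nearest model with a false prerequisite, up to constants free of the hierarchy and its size.

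For a linear hierarchy of $K$ skills with common parameters and a balanced test of single-attribute items, the minimax sample size has exact order $K^{\beta}\kappa^{-K}$, with $\kappa<1$ explicit. The exponent $\beta$ passes through the values $0,\frac12,\frac32,\frac12,0$. In the first phase, and only there, noisy responses are as useful as directly observed skills, up to a constant. Finally, a four-skill example shows that a shortest identifiable test can need the square of the sample size that suffices with two more items.

## 1 Introduction

Cognitive diagnostic models explain the answers to a test through binary latent skills, called attributes. When skills are learned in sequence, their prerequisite relations form an attribute hierarchy (Leighton et al., 2004; Templin and Bradshaw, 2014). Often this hierarchy has to be learned from the responses.

Lee and Gu (2023) introduced the LCBN, in which the attributes follow a conjunctive Bayesian network (Beerenwinkel et al., 2007). Their Theorem 1 gives conditions on the test under which the model is identifiable. Their Proposition 1 shows that $K+2$ items are the minimum for a linear hierarchy of $K$ attributes. Their Theorem 2 states that a penalized likelihood estimator finds the hierarchy as the number $N$ of students grows, with $K$ fixed. These results leave open how large $N$ must be, for their estimator or any other.

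A false prerequisite $k\to l$ is contradicted only by students who have skill $l$ and lack skill $k$. Suppose they form a fraction $\pi$ of the population. If skills were observed, we would meet such a student after about $1/\pi$ draws. With guessing, averages of the responses on $k$ and $l$ need about $1/\pi^2$ draws. However, the rest of the test helps to locate the relevant students. Since $\pi$ can be exponentially small in the depth of the hierarchy, the amount of help matters greatly.

We make three contributions.

1. We prove a lower bound at every LCBN parameter in the class defined in Section 2.1 (Theorem 1). It is sharp up to constants, in the pointwise sense of Definition 2, when each attribute has two single-attribute items (Theorem 2 and Corollary 1).
2. For tests of single-attribute items with common parameters, we compute the exponential rate of the bound for all hierarchies of bounded width (Theorem 3). For linear hierarchies we find its exact order, and attain it by a fast algorithm that knows neither the order nor the parameters (Theorem 4).
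3. We show that the minimal identifiability conditions of Lee and Gu are not enough to attain the bound (Proposition 1).

Section 2 sets up the problem and reviews earlier work. Sections 3 and 4 give the general lower and upper bounds. Section 5 treats deep hierarchies, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Model Setup and Visibility

### 2.1 The LCBN-based DINA model

A hierarchy $\mathcal E$ is a strict partial order on $[K]$, with $K\ge2$. We write $k\to l$ if $k$ is a direct or indirect prerequisite of $l$, and set $D(l)=\{l\}\cup\{k:k\to l\}$. The LCBN with parameters $t\in(0,1)^K$ is the law of $\alpha\in\{0,1\}^K$ given by

$$
\alpha_l=\prod_{k\in D(l)}Z_k,\qquad Z_k\sim\mathrm{Bernoulli}(t_k)\text{ independently}.
$$

Its support $\mathcal A(\mathcal E)$ is the set of permissible patterns.

The known $J\times K$ binary matrix $Q$ has rows $q_j$. Given $\alpha$, the responses $R_1,\dots,R_J$ are independent. Item $j$ is answered correctly with probability $\theta_j=1-s_j$ if $\alpha\succeq q_j$, and with probability $g_j$ otherwise. An item is *pure* for $k$ if it requires attribute $k$ alone.

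Fix $c\in(0,1/4)$ and an integer $M$. Throughout, each column of $Q$ has at most $M$ ones. The parameter space $\Omega$ consists of all $\omega=(\mathcal E,t,s,g)$ with

$$
c\le s_j,g_j\le \tfrac12-c\qquad\text{for all }j.
$$

We observe $N$ independent response vectors with law $P_\omega$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $c$ and $M$. The squared Hellinger distance is $H^2(P,\bar P)=\sum_r(\sqrt{P(r)}-\sqrt{\bar P(r)})^2$.

### 2.2 Visibility and sample complexity

**Definition 1 (Visibility).** The visibility of an event $A$ determined by $\alpha$ is
$$v(A)=\mathbb E\big[\mathbb P(A\mid R)^2\big].$$
With $A_{kl}=\{\alpha_k=0,\ \alpha_l=1\}$, define

$$
V(\omega)=\min_{k\notin D(l)}v(A_{kl}),\qquad \pi(\omega)=\min_{k\notin D(l)}\mathbb P(A_{kl}).
$$

We always have $\mathbb P(A)^2\le v(A)\le\mathbb P(A)$, so $\pi^2\le V\le\pi$. The lower end corresponds to responses that say nothing about $A$, and the upper end to responses that reveal it.

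To define sample complexity at a single parameter, we must exclude estimators that simply announce its hierarchy. We use a one-sided requirement, in the spirit of Donoho (1988).

**Definition 2.** An estimator $\hat{\mathcal E}$, whose value is a set of ordered pairs, is *$\delta$-conservative* if $P_{\bar\omega}(\hat{\mathcal E}\supseteq\bar{\mathcal E})\ge1-\delta$ for every $\bar\omega\in\Omega$. Let $N^*(\omega,\delta)$ be the least $N$ for which some $\delta$-conservative estimator satisfies $P_\omega(\hat{\mathcal E}=\mathcal E)\ge1-\delta$.

A conservative estimator drops a prerequisite only when the data refute it. This agrees with Definition 1 of Lee and Gu, where a competitor may have at most $|\mathcal A(\mathcal E)|$ patterns. Every such competitor other than $\mathcal E$ contains a false prerequisite.

### 2.3 Comparison with existing results

For observed attributes, the maximum likelihood hierarchy keeps the relations that no observation contradicts (Beerenwinkel et al., 2007, Theorem 5). It is correct once every event $A_{kl}$ with $k\notin D(l)$ has been seen. Thus $\pi^{-1}\log(K^2/\delta)$ observations suffice. Ghoshal and Honorio (2017) give lower bounds for other fully observed Bayesian networks.

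For latent attributes, Gu and Xu (2023) characterize identifiability of hierarchical DINA models with unstructured proportions, and Lin and Xu (2026) study identifiability without pure items. Gu and Xu (2019) prove consistent selection of patterns, on which Theorem 2 of Lee and Gu rests. Ma and Xu (2021) study testability of a given hierarchy and the null distribution of the likelihood ratio. We know of no earlier matching upper and lower bounds on the sample size for a latent attribute hierarchy.

Several of our tools are borrowed. Products of shifted responses that cancel latent classes come from Xu and Zhang (2016). Rates between $1/\pi$ and $1/\pi^2$ are familiar from sparse mixture detection (Donoho and Jin, 2004; Cai and Wu, 2014). The random walk functional behind Section 5 is the survival probability of a branching process in a random environment, whose five regimes are classical (Kozlov, 1976; Geiger et al., 2003). What is new there is that this functional determines the cost of learning a hierarchy.

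## 3 Lower Bounds for Learning the Hierarchy

Our first result holds at every parameter and needs no pure items.

**Theorem 1.** *For every $\omega\in\Omega$ there is $\bar\omega\in\Omega$ with the same item parameters such that $\bar{\mathcal E}\not\subseteq\mathcal E$, $|\mathcal A(\bar{\mathcal E})|\le|\mathcal A(\mathcal E)|$, and*
$$\chi^2(P_{\bar\omega}\,\|\,P_\omega)\le c^{-4M}V(\omega).$$
*Consequently, every estimator satisfies*

$$
P_\omega(\hat{\mathcal E}\ne\mathcal E)+P_{\bar\omega}(\hat{\mathcal E}=\mathcal E)\ \ge\ \tfrac12\exp\{-c^{-4M}NV(\omega)\}.
$$

The bound does not come from a failure of identifiability. If every attribute has three pure items, both models satisfy the conditions of Theorem 1 of Lee and Gu.

On a minimal identifiable test, the true cost can be much larger than $1/V$.

**Proposition 1.** *Let $c=0.1$ and $\mathcal E=\{1\to2\to3\to4\}$. Let $Q$ have two pure items for each of attributes 1 and 4, and one for each of attributes 2 and 3. For every $0<\varepsilon\le1/20$ there is a parameter $\omega$ with this hierarchy such that:*

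1. *every permissible pattern has probability at least $\varepsilon/5$, and $V(\omega)\ge\varepsilon^2/16$;*
2. *some $\bar\omega\in\Omega$ with hierarchy $1\to3\to2\to4$ has $\chi^2(P_{\bar\omega}\|P_\omega)\lesssim\varepsilon^4$.*

*Hence $N^*(\omega,\delta)\gtrsim\varepsilon^{-4}\log(1/\delta)$ for $\delta\le1/8$. After adding one pure item for each of attributes 2 and 3, $N^*\lesssim\varepsilon^{-2}\log(1/\delta)$.*

Both models meet the necessary and sufficient conditions in Proposition 1 of Lee and Gu. The two added items are unnecessary for identifiability, yet they reduce the required sample size to at most its square root, in order of magnitude.

## 4 Estimation Methods Attaining the Lower Bound

We consider either of the following conditions on the true model.

- **P1.** Every attribute has at least two pure items. In this case put $V_*=V$.
- **P2.** Every attribute has a pure item, every minimal or maximal attribute has at least two, and all $t_k\le1-c$. In this case put $V_*=\min\{V,\min_k v(\alpha_k=1)\}$.

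For a test made of pure items, the design part of P2 follows from the identifiability conditions of Lee and Gu. Proposition 1 shows that the restriction on $t$ cannot simply be removed. Since $A_{kl}\subseteq\{\alpha_l=1\}$, we have $V_*=V$ under P2 unless one attribute has all the others as prerequisites.

Let $\ell$ be the log likelihood, and set

$$
\Lambda=K^2\log2+(K+2J)\log\{N(K+J)\},\qquad \tau=\Lambda+1+\log(2/\delta).
$$

The likelihood ratio estimator keeps every relation that occurs in some well-fitting model:

$$
\hat{\mathcal E}_{\rm LR}=\bigcup\Big\{\bar{\mathcal E}:\ \bar\omega\in\Omega,\ \ell(\bar\omega)\ge\sup_\Omega\ell-\tau\Big\}.
$$

**Theorem 2.** *Suppose that $\omega\in\Omega$ satisfies P1 or P2, and let $0<\delta<1$. There is $C$, depending only on $c$, such that:*

1. *$H^2(P_\omega,P_{\bar\omega})\ge V_*/C$ for every $\bar\omega\in\Omega$ with $\bar{\mathcal E}\not\subseteq\mathcal E$;*
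2. *$N^*(\omega,\delta)\le C\log(K/\delta)/V_*$;*
3. *$\hat{\mathcal E}_{\rm LR}$ is $\delta$-conservative, and $P_\omega(\hat{\mathcal E}_{\rm LR}=\mathcal E)\ge1-\delta$ whenever $NV_*\ge C\tau$.*

Combining the two theorems, and using $H^2\le\chi^2$, gives the main characterization.

**Corollary 1.** *Suppose P1 holds, or P2 holds and no attribute has all the others as prerequisites. Then*

$$
\inf_{\bar\omega\in\Omega:\ \bar{\mathcal E}\not\subseteq\mathcal E}H^2(P_\omega,P_{\bar\omega})\asymp V(\omega),
\qquad
N^*(\omega,\delta)\asymp\frac{\log(1/\delta)}{V(\omega)}\quad\text{for }\delta\le\frac1{4K}.
$$

The estimator behind part 2 is conservative on all of $\Omega$, but it is tuned to $\omega$. The estimator in part 3 uses no knowledge of $\omega$. Its bound replaces $\log K$ by $\Lambda$, which is of order at most $K^2+J\log(NJ)$.

**Remark 1.** The proof of part 1 does not use the LCBN form of the competitor. It also covers competitors with arbitrary proportions on $\mathcal A(\bar{\mathcal E})$. So in the setting of Corollary 1, the nearest unstructured model with a false prerequisite is no closer than the nearest such LCBN, up to a constant.

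## 5 Phase Transitions in Deep Hierarchies

We now evaluate $V$. Let $w$ be the *width* of $\mathcal E$, the largest number of pairwise incomparable attributes. Call the model *homogeneous* if:

- $t_k=t\in(0,1)$, $s_j=s\in(0,\frac12)$ and $g_j=g\in(0,\frac12)$ for all $k$ and $j$;
- all items are pure, and each attribute has $m\ge1$ items, except that at most $2w$ attributes may have $m+1$.

The case $m=w=1$ includes the minimal test with $K+2$ pure items. In this section and its proofs, constants depend only on $(t,s,g,m)$.

Let $f_1$ and $f_0$ be the laws of $m$ responses on an attribute that is mastered and not mastered, respectively. Define

$$
\psi(a)=\sum_r (tf_1(r))^{1+a}f_0(r)^{-a},\qquad \kappa=\min_{0\le a\le1}\psi(a)\le t,
$$

and two thresholds $0<\lambda_0<\lambda_1$ by

$$
\lambda_0=\sum_r f_1\log\frac{f_1}{f_0},\qquad
\lambda_1=\frac{\sum_r (f_1^2/f_0)\log(f_1/f_0)}{\sum_r f_1^2/f_0}.
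$$

They determine five phases and an exponent $\beta$.

| Phase | $\kappa$ | $\beta$ |
|---|---|---|
| $\log(1/t)<\lambda_0$ | $t$ | $0$ |
| $\log(1/t)=\lambda_0$ | $t$ | $1/2$ |
| $\lambda_0<\log(1/t)<\lambda_1$ | interior minimum of $\psi$ | $3/2$ |
| $\log(1/t)=\lambda_1$ | $t^2\sum_r f_1^2/f_0$ | $1/2$ |
| $\log(1/t)>\lambda_1$ | $t^2\sum_r f_1^2/f_0$ | $0$ |

In the last three phases $\kappa<t$. For $m=1$ and $s=g=0.3$, the transitions occur at $t\approx0.713$ and $t\approx0.485$.

### 5.1 Hierarchies of bounded width

**Theorem 3.** *In a homogeneous model, let $d=\max\{|D(l)|:D(l)\ne[K]\}$. Then*

$$
K^{-Cw}\kappa^d\le V\le K^{Cw}\kappa^d .
$$

For comparison, $(1-t)t^d\le\pi\le t^d$. Take $m\ge2$, bounded width and a fixed $\delta\le1/8$. Theorems 1–3 then show that $\kappa^{-d}$ students are necessary, and sufficient for $\hat{\mathcal E}_{\rm LR}$, up to factors polynomial in $K$. The shape of the hierarchy affects this exponential rate only through $d$.

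### 5.2 Linear hierarchies

For a linear hierarchy we can remove the polynomial gap. The following algorithm uses $m$ items per attribute. Write $R^{(k)}$ for the responses to those of attribute $k$, and $Y_k$ for the first of them.

> **Algorithm 1: Ordering the attributes by posterior weighting**
>
> Split the students into two groups of size $n=\lfloor N/2\rfloor$.
>
> **Step 1.** In the first group, let $\hat\mu_1\ge\hat\mu_2\ge\hat\mu_3$ be the three largest sample means of $Y_1,\dots,Y_K$. Solve $\hat\mu_i=\hat g+(1-\hat s-\hat g)\hat t^{\,i}$ for $i=1,2,3$. If there is no unique solution in $(0,1)^3$, return any order.
>
> **Step 2.** Give each student in the second group weight $\hat W_0=1$. For $k=0,\dots,K-1$, put in position $k+1$ the unplaced attribute $l$ with the largest group total of $\hat W_kY_l$. Then update each weight by
> $$\hat W_{k+1}=\frac{\hat t\hat W_k\hat f_1(R^{(l)})}{\hat t\hat W_k\hat f_1(R^{(l)})+(1-\hat t\hat W_k)\hat f_0(R^{(l)})}.$$

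The update is the usual posterior recursion for a change point with a geometric prior (Shiryaev, 1963). The algorithm takes $O(NK^2)$ operations.

**Theorem 4.** *Consider a homogeneous model with a linear hierarchy and $K\ge4$, and put $V_K=K^{-\beta}\kappa^K$.*

1. *$V\asymp V_K$.*
2. *Take any linear order, and the order obtained by exchanging its positions $K-2$ and $K-1$. Under one of the two, any given estimator errs with probability at least $\frac14\exp(-CNV_K)$, even if it knows $t,s,g$.*
3. *Under every linear order, Algorithm 1 errs with probability at most $C\exp(-NV_K/C)$.*

Thus, for every error level $\delta\le1/8$, the minimax sample size over linear orders is

$$
N\asymp K^{\beta}\kappa^{-K}\log(1/\delta).
$$

With observed attributes, the two orders in part 2 cannot be distinguished until a student with exactly $K-2$ skills appears, and the sample size is of order $t^{-K}\log(1/\delta)$. So the latent model costs only a constant factor more exactly when $\mathrm{KL}(f_1\|f_0)>\log(1/t)$. Under that inequality, even the minimal test with $K+2$ items achieves the observed-data order.

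## 6 Discussion

Under the conditions of Corollary 1, visibility determines the sample complexity of an LCBN hierarchy up to constants. Theorem 1 limits every possible improvement of the consistency theorem of Lee and Gu. Proposition 1 shows that a test designed for identifiability alone can be very inefficient.

Several questions remain. We do not know whether a parameter-free estimator must pay more than a logarithmic overhead for general hierarchies, and we give no efficient way to compute $\hat{\mathcal E}_{\rm LR}$. Algorithm 1 settles both points only for homogeneous linear models. Our upper bounds need pure items, and the constant in Theorem 1 grows exponentially with $M$. We also make no claim about the rate of the penalized EM algorithm itself.

---

# Supplementary Material

Section S.1 proves the lower bounds, Section S.2 the general upper bounds, and Section S.3 the results on deep hierarchies. We write $P,\mathbb E$ for the law and expectation under $\omega$, and $\bar P,\bar{\mathbb E}$ for those under a competitor. For a function $W$ of the responses, $\|W\|^2=\mathbb EW^2$.

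If $W=\mathbb P(A\mid R_T)$ for a set of items $T$, then $\mathbb E[W1_A]=\|W\|^2$. We use this identity repeatedly.

## S.1 Proofs of Theorem 1 and Proposition 1

We use the following two-point bound. For any event $B$ determined by $N$ observations,

$$
P(B^c)+\bar P(B)\ge\tfrac12\exp\{-N\chi^2(\bar P\|P)\}.\tag{S.1}
$$

This is the Bretagnolle–Huber inequality together with $\mathrm{KL}\le\chi^2$ (Tsybakov, 2009, Section 2.4).

**Proof of Theorem 1.** Choose $k\notin D(l)$ with $v(A_{kl})=V$. If $k'\to k$ and $k'\notin D(l)$, replace $k$ by $k'$. If $l\to l'$ and $k\notin D(l')$, replace $l$ by $l'$. Each move shrinks $A_{kl}$, so the pair still attains the minimum. The process stops because $k$ only descends and $l$ only ascends. At that point:

- (a) every prerequisite of $k$ lies in $D(l)$;
- (b) $k\in D(l')$ whenever $l\to l'$.

*Case 1: $k$ and $l$ are incomparable.* In the language of partial orders, they form a critical pair. By (a) and (b), $\bar{\mathcal E}=\mathcal E\cup\{k\to l\}$ is a partial order, and $\mathcal A(\bar{\mathcal E})\subseteq\mathcal A(\mathcal E)$. Keep $t$ and use the same variables $Z$. Only coordinate $l$ can change. It becomes $\alpha_lZ_k$, which equals $\alpha_l\alpha_k$ by (a).

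*Case 2: $l\to k$.* Exchange the labels $k$ and $l$ in $\mathcal E$ and $t$, leaving $Q$ unchanged. The new hierarchy contains $k\to l$ and has the same number of patterns. Its attribute vector is $\alpha$ with coordinates $k$ and $l$ exchanged. Since $\alpha_k\le\alpha_l$, the exchange has an effect only on $A_{kl}$.

In both cases the new pattern is a function $\bar\alpha$ of $\alpha$. It equals $\alpha$ off $A_{kl}$ and differs from $\alpha$ in at most two coordinates. At most $2M$ items are affected, so $P(r\mid\bar\alpha)\le c^{-2M}P(r\mid\alpha)$. Therefore

$$
|\bar P(r)-P(r)|\le c^{-2M}\,\mathbb P(A_{kl},R=r).
$$

Squaring, dividing by $P(r)$ and summing gives

$$
\chi^2(\bar P\|P)\le c^{-4M}v(A_{kl}).\tag{S.2}
$$

Now apply (S.1) with $B=\{\hat{\mathcal E}=\mathcal E\}$. ∎

Case 2 did not use (a) or (b). Hence (S.2) holds for the exchange of any pair with $l\to k$.

**Proof of Proposition 1.** Take $t=(\frac12,\frac12,1-\varepsilon,\varepsilon)$. The probabilities of having exactly $0,1,2,3,4$ skills are

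$$
p_0=\tfrac12,\quad p_1=\tfrac14,\quad p_2=\tfrac\varepsilon4,\quad p_3=\tfrac{(1-\varepsilon)^2}4,\quad p_4=\tfrac{\varepsilon(1-\varepsilon)}4 .
$$

So $\pi=\varepsilon/4$, and part 1 follows from $V\ge\pi^2$.

Set every slipping and guessing probability to $0.2$, with one exception. For the item of attribute 3, let $\theta=0.8+0.6p_2/p_3$, which is less than $0.84$. Let $P^\circ$ be the response law obtained by moving the mass $p_2$ from level 2 to level 3 and resetting $\theta$ to $0.8$.

Levels 2 and 3 differ on only one item. Their mixture under $P$ is therefore a product law, in which that item has success probability
$$\frac{0.2p_2+\theta p_3}{p_2+p_3}=0.8 .$$
So $P$ and $P^\circ$ differ only through level 4, and

$$
|P(r)-P^\circ(r)|\le p_4(\theta-0.8)\le\varepsilon^2 .
$$

Let $\bar\omega$ be obtained by exchanging attributes 2 and 3 together with their items. The law $P^\circ$ is invariant under this exchange, so $|P(r)-\bar P(r)|\le2\varepsilon^2$. There are 64 response vectors, each with $P(r)\ge10^{-6}$. This proves part 2.

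The lower bound on $N^*$ follows from (S.1). The enlarged test satisfies P1 and still has $V\ge\pi^2$, so the upper bound follows from Theorem 2. ∎

## S.2 Proof of Theorem 2

**Lemma S.1.** *Let $A$ be an event of positive probability determined by $\alpha$. If $T'\subseteq T$ are item sets with $|T\setminus T'|\le b$, then*
$$c^b\le\frac{\mathbb P(A\mid R_{T'})}{\mathbb P(A\mid R_T)}\le c^{-b}.$$

*Proof.* Given $\alpha$, the additional responses have probability in $[c^b,1]$. Including them multiplies both the numerator and the denominator in Bayes' formula by a factor in that interval. ∎

**Lemma S.2.** *Let $0\le W\le1$, $|\varphi|\le1$ and $0<\epsilon\le1$. Any law $\bar P$ with $|\bar{\mathbb E}(W\varphi)-\mathbb E(W\varphi)|\ge\epsilon\|W\|^2$ satisfies $H(P,\bar P)\ge\epsilon\|W\|/3$.*

*Proof.* Put $h=|\sqrt P-\sqrt{\bar P}|$. Then $|P-\bar P|\le2h\sqrt P+h^2$. By Cauchy–Schwarz, the difference of means is at most $2\|W\|H+H^2$. This is less than $\epsilon\|W\|^2$ if $H<\epsilon\|W\|/3$. ∎

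The main step is to find a short list of weighted marginals that detects every false prerequisite.

**Lemma S.3.** *Assume P1 or P2, and put $\eta=c^{10}$. There is a list of at most $2K^2$ pairs $(W,T)$, depending only on $\omega$, with $0\le W\le1$, $\|W\|^2\ge c^8V_*$ and $T$ a set of at most four items, that has the following property. If $\bar\omega\in\Omega$ satisfies*

$$
\big|\bar{\mathbb E}[W\varphi(R_T)]-\mathbb E[W\varphi(R_T)]\big|\le\eta\|W\|^2\tag{S.3}
$$

*for every listed pair and every function $\varphi$ with $|\varphi|\le1$, then $\bar{\mathcal E}\subseteq\mathcal E$.*

*Proof.* Every weight $W$ below depends only on items outside its set $T$. Hence $W$ and $R_T$ are conditionally independent given $\alpha$, under both models.

For each attribute $k$ with at least two pure items, fix two of them, $j$ and $j'$, and define

$$
F_k=(\bar\theta_j-R_j)(\theta_{j'}-R_{j'}),\qquad G_k=(R_j-\bar g_j)(R_{j'}-g_{j'}).
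$$

Each product takes one shift from each model. Under either model, therefore, the conditional mean of $F_k$ given $\alpha$ is a constant times $1-\alpha_k$, and that of $G_k$ is a constant times $\alpha_k$. These constants lie in $[4c^2,1]$, because every $\theta$ or $\bar\theta$ exceeds every $g$ or $\bar g$ by at least $2c$.

**Under P1.** For each $k\notin D(l)$, let $T$ consist of the four chosen items of $k$ and $l$, and list $W=\mathbb P(A_{kl}\mid R_{T^c})$. Lemma S.1 gives $\|W\|^2\ge c^8V$. We have
$$\mathbb E[WF_kG_l]\ge16c^4\|W\|^2.$$
If $k\to l$ belonged to $\bar{\mathcal E}$, then $\bar{\mathbb E}[WF_kG_l]=0$, contradicting (S.3).

**Under P2.** We first control the parameters of attributes with only one pure item.

*Step 1: item parameters.* Suppose $k$ has exactly one pure item $j$. Choose a minimal attribute $r$ and a maximal attribute $z$ with $r\to k\to z$. Both have two pure items.

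List the constant weight $W=\sqrt{V_*}$, with $T$ consisting of $j$ and the two items of $r$. The function $F_r(\bar g_j-R_j)$ has nonpositive mean under $\bar P$. Under $P$, the event $\alpha_r=0$ has probability at least $c$ and forces $\alpha_k=0$. So if $\bar g_j>g_j$, its mean under $P$ is at least $4c^3(\bar g_j-g_j)$. By (S.3),

$$
\bar g_j-g_j\le\frac{\eta\sqrt{V_*}}{4c^3}.\tag{S.4}
$$

Next let $T$ consist of $j$ and the two items of $z$, and list $W=\mathbb P(\alpha_z=1\mid R_{T^c})$. Lemma S.1 gives $\|W\|^2\ge c^6V_*$. The function $WG_z(R_j-\bar\theta_j)$ has nonpositive mean under $\bar P$. Under $P$, the event $\alpha_z=1$ forces $\alpha_k=1$. So if $\theta_j>\bar\theta_j$, its mean under $P$ is at least $4c^2\|W\|^2(\theta_j-\bar\theta_j)$. Thus

$$
\theta_j-\bar\theta_j\le\frac{\eta}{4c^2}.\tag{S.5}
$$

*Step 2: a weight for each pair.* Fix $k\notin D(l)$, and let $k_0$ be minimal in $D(k)\setminus D(l)$. All prerequisites of $k_0$ lie in $D(l)$, so

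$$
A_{k_0l}=\{\alpha_l=1,\ Z_{k_0}=0\}\subseteq A_{kl}.
$$

Let $U$ be the set of items that require neither $k_0$ nor any attribute above $k_0$. The pair $(\alpha_l,R_U)$ is independent of $Z_{k_0}$. Given $Z_{k_0}=0$, all other responses are independent guesses. Hence

$$
\mathbb P(A_{k_0l}\mid R)\le\mathbb P(\alpha_l=1\mid R,Z_{k_0}=0)=\mathbb P(\alpha_l=1\mid R_U).
$$

Let $T$ consist of the one or two chosen pure items of each of $k$ and $l$. List $W=\mathbb P(\alpha_l=1\mid R_{U\setminus T})$. The items of $k$ are already outside $U$, so Lemma S.1 applies with $b=2$. Together with the independence from $Z_{k_0}$, it gives

$$
\|W\|^2\ge c^4V,\qquad \mathbb E[W\alpha_l]=\|W\|^2,\qquad \mathbb E[W1_{A_{kl}}]\ge c\|W\|^2.\tag{S.6}
$$

*Step 3: refuting $k\to l$.* Let $F=F_k$ if $k$ has at least two pure items, and otherwise let $F=\bar\theta_j-R_j$ for its pure item $j$. Let $G=G_l$ if $l$ has at least two pure items, and otherwise let $G=R_i-\max(g_i,\bar g_i)$ for its pure item $i$.

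Under $\bar P$, the conditional mean of $F$ is zero when $\alpha_k=1$ and nonnegative when $\alpha_k=0$. That of $G$ is nonpositive when $\alpha_l=0$. So if $k\to l$ belongs to $\bar{\mathcal E}$, then $\bar{\mathbb E}[WFG]\le0$.

Under $P$, write $x_a=\mathbb E[F\mid\alpha_k=a]$ and $y_a=\mathbb E[G\mid\alpha_l=a]$. All four numbers lie in $[-1,1]$. By (S.4) and (S.5),

$$
x_0,y_1\ge4c^2,\qquad x_1\ge-\frac\eta{4c^2},\qquad -\frac{\eta\sqrt{V_*}}{4c^3}\le y_0\le0 .
$$

Split the expectation according to $(\alpha_k,\alpha_l)$. Using (S.6), which also gives $\sqrt{V_*}\,\mathbb EW\le c^{-2}\|W\|^2$, we obtain

$$
\mathbb E[WFG]\ge\Big(16c^5-\frac\eta{4c^2}-\frac\eta{4c^5}\Big)\|W\|^2>\eta\|W\|^2 .
$$

By (S.3), $k\to l$ cannot belong to $\bar{\mathcal E}$. The list has at most $K(K-1)+2K\le2K^2$ pairs. ∎

**Proof of part 1.** Put $\epsilon=\eta/16$. For each listed pair $(W,T)$, each value $r$ of $R_T$ and each sign, consider the set of laws

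$$
\Big\{\bar P:\ \pm\big(\bar{\mathbb E}[W1_{\{R_T=r\}}]-\mathbb E[W1_{\{R_T=r\}}]\big)\ge\epsilon\|W\|^2\Big\}.
$$

There are at most $64K^2$ such sets, and each is convex. A law outside all of them satisfies (S.3). By Lemma S.3, they cover every $P_{\bar\omega}$ with $\bar{\mathcal E}\not\subseteq\mathcal E$. By Lemma S.2, each is at Hellinger distance at least
$$\rho=\epsilon c^4\sqrt{V_*}/3$$
from $P$. ∎

**Proof of part 2.** We use the testing theorem for convex sets (Le Cam, 1986, Section 16.4). If a convex set of laws is at Hellinger distance at least $\rho$ from $P$, then some test based on $N$ observations has both error probabilities at most $e^{-N\rho^2/2}$, uniformly over the set.

Run this test for each nonempty set above. Return $\mathcal E$ if all tests accept $P$, and return all ordered pairs otherwise. If $\bar{\mathcal E}\subseteq\mathcal E$, the output always contains $\bar{\mathcal E}$. If not, it contains $\bar{\mathcal E}$ with probability at least $1-e^{-N\rho^2/2}$. Under $P$, it equals $\mathcal E$ with probability at least $1-64K^2e^{-N\rho^2/2}$. So $N\ge2\rho^{-2}\log(64K^2/\delta)$ suffices. ∎

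**Proof of part 3.** We use a bracketing argument of the kind in Wong and Shen (1995). Put $n=N(K+J)$, and round each coordinate $p$ of $(t,s,g)$ to
$$p'=\frac{\lfloor np\rfloor+1}{n+1}.$$
Then $p\le(1+1/n)p'$ and $1-p\le(1+1/n)(1-p')$. The joint probability of $(Z,R)$ is a product of $K+J$ such factors. So every $\bar\omega\in\Omega$ and its rounded version $\bar\omega'$ satisfy

$$
P_{\bar\omega}\le e^{1/N}P_{\bar\omega'},\qquad \ell(\bar\omega)\le\ell(\bar\omega')+1,\qquad H^2(P_{\bar\omega},P_{\bar\omega'})\le2-2e^{-1/(2N)}\le\frac1N .
$$

There are at most $e^\Lambda$ rounded parameters. They need not belong to $\Omega$.

Each likelihood ratio has mean one. Markov's inequality and a union bound give, for every true parameter in $\Omega$,

$$
P\Big(\sup_\Omega\ell-\ell(\omega)>\tau\Big)\le e^{\Lambda+1-\tau}=\delta/2 .
$$

Outside this event $\hat{\mathcal E}_{\rm LR}\supseteq\mathcal E$, so the estimator is conservative.

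Now assume $N\rho^2\ge16\tau$. If $\hat{\mathcal E}_{\rm LR}\not\subseteq\mathcal E$, then some $\bar\omega$ with $\bar{\mathcal E}\not\subseteq\mathcal E$ has $\ell(\bar\omega')\ge\ell(\omega)-\tau-1$. By part 1, any such rounded law is at distance at least $\rho-N^{-1/2}\ge\rho/2$ from $P$. The square root of its likelihood ratio therefore has mean at most $e^{-N\rho^2/8}$. Another union bound gives

$$
P(\hat{\mathcal E}_{\rm LR}\not\subseteq\mathcal E)\le\exp\Big\{\Lambda+\frac{\tau+1}2-\frac{N\rho^2}8\Big\}\le e^{\Lambda+1-\tau}=\delta/2 .\qquad∎
$$

## S.3 Proofs of Theorems 3 and 4

Let $X=\log\{tf_1(r)/f_0(r)\}$ with $r\sim f_1$. This variable is bounded and not constant. Let $(S_i)$ be the random walk with these steps and $S_0=0$, and put

$$
\Sigma_n=\sum_{i=0}^ne^{-S_i},\qquad u_n=\mathbb E[1/\Sigma_n].
$$

The sequence $u_n$ is nonincreasing. The next estimate is classical in substance; see Section 2.3. We include a proof because our steps are lattice valued, a case that some published statements exclude.

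**Lemma S.4.** *For $n\ge1$, $\ t^nu_n\asymp n^{-\beta}\kappa^n$.*

*Proof.* We use three facts about a centered walk with bounded, nonconstant steps. Write $\underline S_n=\min_{0\le i\le n}S_i$. For $n\ge0$ and $x,y\ge0$:

- (F1) $\mathbb P(\underline S_n\ge0)\gtrsim(n+1)^{-1/2}$ and $\mathbb P(\underline S_n\ge-x)\lesssim(1+x)(n+1)^{-1/2}$.
- (F2) $\mathbb P(\underline S_n\ge-x,\ y\le S_n+x\le y+1)\lesssim(1+x)(1+y)(n+1)^{-3/2}$.
- (F3) For some $b$ and all large $n$, $\mathbb P(\underline S_n\ge0,\ S_n\le b)\gtrsim n^{-3/2}$.

The first is due to Kozlov (1976). The others follow from Lemmas 2.2 and 2.5 of Aïdékon and Shi (2014).

We have $\psi(a)=t\,\mathbb Ee^{aX}$. The function $\log\psi$ is strictly convex, with derivative $\lambda_0-\log(1/t)$ at $0$ and $\lambda_1-\log(1/t)$ at $1$. Let $a$ be its minimizer on $[0,1]$, and tilt the step law by $e^{aX}$. Then

$$
t^nu_n=\kappa^n\,\tilde{\mathbb E}\big[e^{-aS_n}/\Sigma_n\big],
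$$

and the tilted walk has drift $(\log\psi)'(a)$. We show that the expectation has order $n^{-\beta}$. It is enough to consider large $n$.

*First phase.* Here $a=0$ and the drift is positive. So $\Sigma_\infty<\infty$ almost surely, and the expectation decreases to a positive limit.

*Second and third phases, upper bounds.* The drift is zero, and $1/\Sigma_n\le e^{\underline S_n}$. If $a=0$, summing (F1) over unit intervals for $\underline S_n$ gives $O(n^{-1/2})$. If $0<a<1$, split according to integers $x,y\ge0$ with $-x\le\underline S_n<1-x$ and $y\le S_n+x<y+1$. On this event the integrand is at most $e^{1-ay-(1-a)x}$. Summing (F2) gives $O(n^{-3/2})$.

*Second and third phases, lower bounds.* Let $B=\{\underline S_n\ge0\}$ if $a=0$, and $B=\{\underline S_n\ge0,\ S_n\le b\}$ if $0<a<1$. Then $\tilde{\mathbb P}(B)\gtrsim n^{-\beta}$, and $e^{-aS_n}\gtrsim1$ on $B$. Split the path at time $i$, with $S_i\in[y,y+1]$. Apply (F2) to the first piece, and (F1) or (F2) to the second. This gives

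$$
\tilde{\mathbb E}[1_B\Sigma_n]\lesssim\sum_{i=0}^n\sum_{y\ge0}\frac{e^{-y}(1+y)^2}{(i+1)^{3/2}(n-i+1)^{\beta}}\lesssim n^{-\beta}.
$$

By Cauchy–Schwarz, $\tilde{\mathbb E}[1_B/\Sigma_n]\ge\tilde{\mathbb P}(B)^2/\tilde{\mathbb E}[1_B\Sigma_n]\gtrsim n^{-\beta}$.

*Fourth and fifth phases.* Here $a=1$. Reversing the steps shows that $e^{-S_n}/\Sigma_n$ has the law of $1/\sum_{i=0}^ne^{S_i}$. The walk $-S$ has zero drift in the fourth phase and positive drift in the fifth. The arguments for the second and first phases apply to it. ∎

**Proof of Theorem 3.** *Lower bound.* Fix $k\notin D(l)$, and put $n=|D(l)|\le d$. Let
$$W=\mathbb P\big(\alpha_l=1\mid R^{(j)},\ j\in D(l)\big).$$
The variable $Z_k$ is independent of $(W,\alpha_l)$, so $\mathbb E[W1_{A_{kl}}]\ge(1-t)\|W\|^2$. By Cauchy–Schwarz, $\mathbb E[W1_{A_{kl}}]\le\|W\|\sqrt{v(A_{kl})}$. Therefore

$$
v(A_{kl})\ge(1-t)^2\|W\|^2,\qquad \|W\|^2=t^n\,\mathbb E[W\mid\alpha_l=1].\tag{S.7}
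$$

Put $X_j=\log\{tf_1(R^{(j)})/f_0(R^{(j)})\}$. Given $\alpha_l=1$, the variables $X_j$ with $j\in D(l)$ are independent copies of $X$. A permissible pattern $\gamma$ on $D(l)$ has probability at most $t^{|\gamma|}$. Bayes' formula thus gives

$$
\frac1W\le\sum_\gamma\exp\Big(-\sum_{j:\gamma_j=0}X_j\Big).
$$

By Dilworth's theorem, $D(l)$ splits into at most $w$ chains, of lengths $n_1,n_2,\dots$. The zeros of $\gamma$ form a top segment of each chain. So, given $\alpha_l=1$, the sum is at most a product of independent copies of $\Sigma_{n_1},\Sigma_{n_2},\dots$. Lemma S.4 yields

$$
\|W\|^2\ge\prod_it^{n_i}u_{n_i}\ge K^{-Cw}\kappa^d .
$$

*Upper bound.* Delete the at most $2w$ extra items. By Lemma S.1, this changes each visibility by a factor of at most $C^w$. Let $a$ minimize $\psi$ on $[0,1]$. For any permissible $\gamma\in\{0,1\}^K$, write $P(\gamma,r)=\mathbb P(\alpha=\gamma,R=r)$. Since $P(r)\ge P(\gamma,r)^{1-a}P(\mathbf 0,r)^a$,

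$$
v(\alpha=\gamma)\le\sum_rP(\gamma,r)^{1+a}P(\mathbf 0,r)^{-a}\le(1-t)^{-w}\kappa^{|\gamma|}.
$$

The last step uses $\mathbb P(\alpha=\gamma)\le t^{|\gamma|}$ and $\mathbb P(\alpha=\mathbf 0)\ge(1-t)^w$.

Choose $l$ with $|D(l)|=d$. Some $k$ lies outside $D(l)$, so $V\le v(\alpha_l=1)$. Every permissible pattern with $\gamma_l=1$ has $|\gamma|\ge d$. By Dilworth's theorem there are at most $(K+1)^w$ permissible patterns. Minkowski's inequality gives

$$
v(\alpha_l=1)\le(K+1)^{2w}(1-t)^{-w}\kappa^d .\qquad∎
$$

**Proof of Theorem 4.** Label the attributes in their true order. Let
$$W_k=\mathbb P(\alpha_k=1\mid R^{(1)},\dots,R^{(k)}),\qquad \nu_k=\|W_k\|^2,$$
with $\alpha_0=W_0=1$. Bayes' formula gives

$$
\frac1{W_k}=1+(1-t)\sum_{i=1}^k\ \prod_{j=k-i+1}^k\frac{f_0(R^{(j)})}{tf_1(R^{(j)})}.\tag{S.8}
$$

Since $\nu_k=t^k\,\mathbb E[W_k\mid\alpha_k=1]$, we get $t^ku_k\le\nu_k\le t^ku_k/(1-t)$. Lemma S.4 and the monotonicity of $u_k$ imply

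$$
\nu_K\asymp V_K,\qquad \nu_k\gtrsim t^{-(K-k)}V_K.\tag{S.9}
$$

*Parts 1 and 2.* By (S.7) and (S.9), $V\gtrsim V_K$.

The event $A_{K-1,K-2}$ is the single pattern with exactly $K-2$ skills. Its probability is $(1-t)/t^2$ times that of the all-ones pattern, and the two patterns differ on at most $2(m+1)$ items. Hence $\mathbb P(A_{K-1,K-2}\mid R)\lesssim\mathbb P(\alpha_K=1\mid R)$. By Lemma S.1, applied to the extra items,

$$
V\le v(A_{K-1,K-2})\lesssim\nu_K\asymp V_K .
$$

This proves part 1. Part 2 follows from (S.2) for the exchange of $K-2$ and $K-1$, together with (S.1).

*Part 3.* Put $x=nV_K$. We may assume $x\ge1$, since otherwise the claim holds by enlarging $C$.

The means $\mu_k=\mathbb EY_k=g+(1-s-g)t^k$ are decreasing, and

$$
t=\frac{\mu_2-\mu_3}{\mu_1-\mu_2},\qquad 1-s-g=\frac{\mu_1-\mu_2}{t(1-t)},\qquad g=\mu_1-(1-s-g)t.
$$

These expressions are smooth near the true means, and order statistics are 1-Lipschitz in the maximum norm. Fix a small constant $c_1>0$. By Hoeffding's inequality, the three estimates in Step 1 are within $c_1/K$ of the truth, except with probability at most $2K\exp(-c_2n/K^2)$.

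Since $V_K\le t^K$, this probability is at most $2Ke^{-B_Kx}$, where $B_K=c_2t^{-K}/K^2$. The numbers $B_K$ are bounded away from zero, and $2Ke^{-B_K/2}$ is bounded. As $x\ge1$, the failure probability is at most $Ce^{-x/C}$.

Condition on a first group for which Step 1 succeeds. Let $\hat W_k$ now denote the weight computed along the true order, that is, (S.8) with the estimated parameters. It agrees with the algorithm's weight until the first misplacement. Each term of (S.8) has $O(K)$ factors, each perturbed by a relative amount $O(c_1/K)$. For small enough $c_1$, therefore,

$$
W_k/2\le\hat W_k\le2W_k\qquad\text{for all }k.
$$

For $l>k+1$, consider $\xi=\hat W_k(Y_{k+1}-Y_l)$. It satisfies $|\xi|\le1$ and $\mathbb E\xi^2\le4\nu_k$, and

$$
\mathbb E\xi=(1-s-g)(t-t^{\,l-k})\,\mathbb E[\hat W_k\alpha_k]\gtrsim\nu_k .
$$

By Bernstein's inequality, the total of $\xi$ over the second group is nonpositive with probability at most $\exp(-c_3n\nu_k)$. If all these totals are positive, the algorithm returns the true order. By (S.9), with $i=K-k$, the union bound is at most

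$$
\sum_{i\ge2}i\exp(-c_4xt^{-i})\le e^{-c_4x/2}\sum_{i\ge2}i\exp(-c_4t^{-i}/2)\le Ce^{-x/C}.
$$

Adding the two failure probabilities and using $n\ge N/3$ completes the proof. ∎
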